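# Optimality conditions for approximate solutions of non-Lipschitz vector optimization problems with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleimani and Tammer proved a multiplier rule for approximately minimal solutions of vector optimization problems with variable ordering structures and locally Lipschitz objectives. We prove such a rule, with approximate instead of exact complementarity, for much rougher objectives on any Banach space. Near each approximately minimal solution we find an exact local minimizer of a linear scalarization plus a small norm term. The objective must either have finitely many components and local modulus of continuity $o(\sqrt{t\log\log(1/t)})$, or take values in a $p$-uniformly smooth space and have local modulus $o(t^{1/p})$. The domination sets are weakly closed, pointed, contain the origin and share a recession direction; they need not be convex or solid. In neither case can $o$ be replaced by $O$. In finite dimensions, the resulting rule for the limiting subdifferential holds for Hölder exponent $1/2$ and can fail for every smaller exponent.

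**Keywords:** Vector optimization, variable ordering structure, linear scalarization, Hölder continuity, Ekeland's variational principle.

**MSC(2020):** Primary 90C29; Secondary 49J52, 90C46.

## 1. Introduction and preliminaries

This paper asks how regular an objective $f:X\to Y$ must be for approximate solutions to satisfy a multiplier rule in terms of the linear scalarizations $v^*\circ f$. The starting point is [14, Theorem 3.7]. For an $\varepsilon k^0$-minimal solution $\bar x$ over a closed set $\Omega$, it gives $x_\varepsilon\in\Omega$ and $v^*\in\partial\theta(f(x_\varepsilon))$ with
$$0\in\partial(v^*\circ f)(x_\varepsilon)+N(x_\varepsilon;\Omega)+\sqrt\varepsilon B_{X^*},\tag{1.1}$$
where $\theta$ is the separating functional of Gerth and Weidner [8]. Its hypotheses make the domination set at $f(\bar x)$ a solid convex cone. They also require $f$ to be locally Lipschitz and bounded from below, and $\partial$ to obey a chain rule.

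Later and related work treats other solution concepts [1], nonsolid cones [6], nonconvex domination sets [2] and directionally Lipschitzian components [3]. Conditions without Lipschitz continuity are available in terms of coderivatives, notably those of Zheng and Ng [16]. The usual passage from coderivatives to scalarizations, however, requires a Lipschitz property; see [12, Theorems 1.90 and 3.28] and, for a recent instance, [11]. Without it, a Fréchet subgradient of $v^*\circ f$ still belongs to the Fréchet coderivative, but not conversely. A scalarized condition is therefore stronger.

Put
$$\Lambda(t)=\sqrt{t\log\log(1/t)}\qquad\text{for small }t>0.$$
Under the order assumption (B) below, Theorem 3.4 gives a scalarized condition in two cases:

- $Y=\mathbb R^m$ and $f$ has local modulus $o(\Lambda)$, which includes Hölder exponent $1/2$;
- $Y$ is $p$-uniformly smooth and $f$ has local modulus $o(t^{1/p})$.

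Its conclusion is a local minimality statement, so no chain rule is assumed. Section 5 shows that both moduli are sharp for this statement.

The second case adapts the familiar device of differentiating a smooth norm (compare [10]). The first case is the main contribution. There the quadratic remainder in that argument can be much larger than the displacement in $X$, and Lemmas 3.2 and 3.3 serve to remove it.

In this generality, complementarity holds only up to an arbitrarily small error, and splitting off the normal cone as in (1.1) needs a sum rule. Remark 3.7 shows that both restrictions are unavoidable. We do not treat arbitrary Banach spaces $Y$, which [14] allows when its calculus axioms hold.

All spaces are real Banach spaces. We write $B_X$ for the closed unit ball, $I_\Omega$ for the indicator function, $\widehat N$ for the Fréchet normal cone, and $K^+$ for the positive dual of a cone $K$. A set $D$ is *pointed* if $D\cap(-D)\subset\{0\}$.

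A map $f$ is *locally $o(\omega)$* if every point of its domain has a relative neighborhood $U$ such that
$$\sup\{\|f(u)-f(u')\|:u,u'\in U,\ \|u-u'\|\le t\}=o(\omega(t))\quad(t\downarrow0).$$
For $1<p\le2$, the space $Y$ is *$p$-uniformly smooth* if, for some $c$, we have $\|z+y\|+\|z-y\|\le2+c\|y\|^p$ whenever $\|z\|=1$. Examples are $L^p$ spaces and, for $p=2$, Hilbert spaces. Such a space is reflexive, and its norm has a Fréchet derivative $J(z)$ of norm one at each $z\ne0$. By convexity and scaling,
$$\|z+y\|\le\|z\|+J(z)(y)+c\|z\|^{1-p}\|y\|^p.\tag{1.2}$$

We use only one property of a subdifferential $\partial$.

**(S)** If $g$ is lower semicontinuous, finite at $x$, and $x$ locally minimizes $g+\kappa\|\cdot-x\|$ with $\kappa\ge0$, then $0\in\partial g(x)+\kappa B_{X^*}$.

It follows from Fermat's rule and the sum rule with one Lipschitz summand. Thus it holds for the Clarke and Ioffe subdifferentials in all Banach spaces, and for the limiting subdifferential in Asplund spaces [9, 12].

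**Theorem 1.1** (Ekeland [7]). *Let $S\subset X$ be closed, let $\Psi:S\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded from below, and let $\Psi(u_0)<\infty$ and $\sigma>0$. Then some $u\in S$ minimizes $\Psi+\sigma\|\cdot-u\|$ on $S$ and satisfies $\Psi(u)+\sigma\|u-u_0\|\le\Psi(u_0)$.*

## 2. Approximate solutions with respect to a variable ordering structure

Our assumptions are the following.

**(A)** $\Omega\subset X$ is closed, $\varepsilon\ge0$, and $f:\Omega\to Y$ satisfies one of these conditions:

- **(A1)** $Y=\mathbb R^m$ with the Euclidean norm, and $f$ is locally $o(\Lambda)$;
- **(A2)** $Y$ is $p$-uniformly smooth, and $f$ is locally $o(t^{1/p})$.

**(B)** $k^0\in Y\setminus\{0\}$, and each value of $C:Y\rightrightarrows Y$ is weakly closed and pointed, contains $0$, and satisfies $C(y)+[0,\infty)k^0\subset C(y)$.

Closed convex sets, and all closed subsets of $\mathbb R^m$, are weakly closed. The problem is to minimize $f$ over $\Omega$ with respect to $C$, using the solution concepts of [14].

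**Definition 2.1.** Let $\bar x\in\Omega$ and $\bar y=f(\bar x)$. Consider the condition
$$\bar y-\varepsilon k^0-f(u)\notin C(f(u'))\setminus\{0\}.\tag{2.1}$$
The point $\bar x$ is

(a) *$\varepsilon k^0$-minimal* if (2.1) holds for all $u\in\Omega$ with $u'=\bar x$;

(b) *$\varepsilon k^0$-nondominated* if it holds for all $u\in\Omega$ with $u'=u$;

(c) an *$\varepsilon k^0$-minimizer* if it holds for all $u,u'\in\Omega$.

## 3. Optimality conditions for $\varepsilon k^0$-minimal solutions

Fix $\bar x\in\Omega$ and set $\bar y=f(\bar x)$, $D=C(\bar y)$ and
$$\theta(y)=\inf\{t\in\mathbb R:y\in\bar y+tk^0-D\},\qquad D_\infty=\{y:D+[0,\infty)y\subset D\}.$$
By (B),
$$\theta(y)\le t\iff y\in\bar y+tk^0-D,\tag{3.1}$$
so $\theta$ is lower semicontinuous. The set $D_\infty$ is a closed convex cone with $k^0\in D_\infty\subset D$. In particular, it is pointed.

**Lemma 3.1** (compare [14, Theorem 3.4]). *If (B) holds and $\bar x$ is $\varepsilon k^0$-minimal, then $\theta(\bar y)\le0$ and $\theta\circ f\ge-\varepsilon$ on $\Omega$.*

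*Proof.* The first inequality follows from $0\in D$. If $\theta(f(u))<-\varepsilon$, then $\bar y-\varepsilon k^0-f(u)=d+sk^0$ with $d\in D$ and $s>0$. This vector lies in $D$, so it vanishes by minimality. Then $\pm sk^0\in D$, contrary to pointedness. ∎

The next two lemmas show that a large convex quadratic function of $h$ can be *subtracted* from a function with a local minimum, at the cost of a small norm term. The successive quadratic perturbations resemble those of Borwein and Preiss [4], with the opposite sign. The guiding analogy is that a Brownian path has long, almost monotone runs at rare scales; compare Taylor's exact variation theorem [15]. The proofs use no probability.

For $h:S\to\mathbb R$, write $S(x,L)=\{u\in S:|h(u)-h(x)|\le L\}$.

**Lemma 3.2.** *Let $S\subset X$ be closed, let $\Phi,h:S\to\mathbb R$ be continuous, and let $A,\sigma,\ell>0$ and $N\in\mathbb N$. Suppose that $x$ minimizes $\Phi$ on $S(x,2N\ell)$ and that, for $u,u'\in S$,*
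$$\|u-u'\|\le15AN\ell^2\ \Longrightarrow\ |h(u)-h(u')|\le N\ell.\tag{3.2}$$
*Then there are $\sigma'\in[5^{-N}\sigma,\sigma]$, $x'\in S$ and $z\in\mathbb R$ such that*
$$\|x'-x\|\le15AN\ell^2,\qquad \ell\le h(x')-z\le3\ell,\qquad S(x',\ell)\subset S(x,2N\ell),$$
*and $x'$ minimizes $\Phi-A\sigma'(h-z)^2+\sigma'\|\cdot-x'\|$ on $S(x',\ell)$.*

*Proof.* Normalize $\Phi(x)=0$. Put $\tau_n=5^{n-N}\sigma$ and $u_0=x$. Suppose that $1\le n\le N$ and that
$$0\le h(u_{n-1})-h(x)\le2(n-1)\ell,\qquad\Phi(u_{n-1})\le3A\tau_n\ell^2.\tag{3.3}$$
This is true for $n=1$. Set
$$z_n=h(u_{n-1})-2\ell,\qquad T_n=S(u_{n-1},2\ell),\qquad\Psi_n=\Phi-A\tau_n(h-z_n)^2.$$
Since $T_n\subset S(x,2N\ell)$, we have $\Phi\ge0$ on $T_n$. Hence $\Psi_n$ is bounded from below there. Also $\Psi_n(u_{n-1})\le-A\tau_n\ell^2$.

Theorem 1.1 gives $u_n\in T_n$ that minimizes $\Psi_n+\tau_n\|\cdot-u_n\|$ on $T_n$ and satisfies
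$$0\le\Phi(u_n)+\tau_n\|u_n-u_{n-1}\|\le A\tau_n\big((h(u_n)-z_n)^2-\ell^2\big)\le15A\tau_n\ell^2.$$
Consequently
$$h(u_n)-z_n\ge\ell,\qquad\|u_n-u_{n-1}\|\le15A\ell^2,\qquad\Phi(u_n)\le3A\tau_{n+1}\ell^2.$$
If $h(u_n)-z_n\le3\ell$, then $S(u_n,\ell)\subset T_n$, and we stop with $(\sigma',x',z)=(\tau_n,u_n,z_n)$. Otherwise $\ell<h(u_n)-h(u_{n-1})\le2\ell$, and (3.3) holds at the next index.

If we never stopped, we would obtain $h(u_N)-h(x)>N\ell$ and $\|u_N-x\|\le15AN\ell^2$. This contradicts (3.2). ∎

**Lemma 3.3.** *Let $\Omega\subset X$ be closed, let $\Phi:\Omega\to\mathbb R$ be continuous with a local minimum at $x_0$, and let $h:\Omega\to\mathbb R$ be locally $o(\Lambda)$. Let $U$ be a neighborhood of $x_0$ in $\Omega$, and let $M,\eta>0$. Then there are $x\in U$ and a quadratic polynomial $q$ with leading coefficient at least $M$ such that $0<q'(h(x))<\eta$ and $x$ locally minimizes*
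$$\Phi-q\circ h+\eta\|\cdot-x\|\quad\text{on }\Omega.$$

*Proof.* Choose $\rho>0$ so that $S=\Omega\cap(x_0+\rho B_X)$ lies in $U$, the point $x_0$ minimizes $\Phi$ on $S$, and the modulus of continuity $\omega$ of $h|_S$ is $o(\Lambda)$. Put $\sigma=\eta/2$ and $A=M/\sigma$. For an integer $N$, let
$$\ell_j=(2N)^{-j},\qquad t_j=15AN\ell_j^2\qquad(1\le j\le5^N).$$
We have $\sum_jt_j\to0$ as $N\to\infty$. For large $N$ and all these $j$,
$$\log\log(1/t_j)\le\log\big(2\cdot5^N\log(2N)\big)\le2N.$$
Since $\omega=o(\Lambda)$, we can therefore fix $N>4A$ such that $\sum_jt_j<\rho$ and
$$\omega(t_j)^2\le\frac{t_j\log\log(1/t_j)}{30A}\le N^2\ell_j^2\qquad(1\le j\le5^N).$$
Thus (3.2) holds for each $\ell=\ell_j$.

Start with $\Phi_0=\Phi$ and apply Lemma 3.2 successively with $\ell_1,\ell_2,\dots$. This is possible because $2N\ell_{j+1}=\ell_j$. We obtain $\sigma_j\in[5^{-N}\sigma,\sigma]$, $x_j$ and $z_j$ such that $x_j$ minimizes
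$$\Phi_j=\Phi_{j-1}-A\sigma_j(h-z_j)^2+\sigma_j\|\cdot-x_j\|$$
on $S(x_j,\ell_j)$. Stop at the first $n$ with $\sum_{j\le n}\sigma_j\ge\sigma$. Then $n\le5^N$, and this sum is at most $2\sigma=\eta$.

Put $x=x_n$ and $q(y)=A\sum_{j\le n}\sigma_j(y-z_j)^2$. The leading coefficient of $q$ is at least $A\sigma=M$. The sets $S(x_j,\ell_j)$ decrease, so $0\le h(x)-z_j\le4\ell_j$ for all $j\le n$. Moreover $h(x)-z_n\ge\ell_n$. Hence
$$0<q'(h(x))\le8A\eta\ell_1<\eta.$$
Since $\|x-x_0\|<\rho$, the set $S(x,\ell_n)$ is a neighborhood of $x$ in $\Omega$. The assertion follows from the minimality of $x$ for $\Phi_n$ and the inequality
$$\sum_{j\le n}\sigma_j(\|u-x_j\|-\|x-x_j\|)\le\eta\|u-x\|.\qquad∎$$

We now prove the main theorem. Its first two steps follow the usual Ekeland argument for separating disjoint closed sets; compare [12, 16].

**Theorem 3.4.** *Assume (A) and (B). Let $\bar x$ be $\varepsilon k^0$-minimal and let $\lambda>0$. Then there is $x_0\in\Omega$ with*
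$$\|x_0-\bar x\|\le\lambda,\qquad t_0:=\theta(f(x_0))\in[-\varepsilon,0],\qquad d_0:=\bar y+t_0k^0-f(x_0)\in D,$$
*which has the following property. For every $\eta>0$ there are $x\in\Omega$, $d\in D$ and $v,v_0\in Y^*$ such that*

(a) *$\|x-x_0\|<\eta$ and $\|d-d_0\|<\eta$;*

(b) *$\|v_0\|=1$, $-v_0\in\widehat N(d;D)$, $\|v-v_0\|<\eta$ and $v\in D_\infty^+$;*

(c) *$x$ locally minimizes on $\Omega$ the function*
$$v\circ f+\Big(\frac\varepsilon\lambda\,v(k^0)+\eta\Big)\|\cdot-x\|.$$

*Proof.* *Step 1: two applications of Ekeland's principle.* Put $\kappa=\varepsilon/\lambda$. By Lemma 3.1 and Theorem 1.1, there is $x_0\in\Omega$ with $\|x_0-\bar x\|\le\lambda$, $t_0\in[-\varepsilon,0]$ and
$$\theta(f(u))+\kappa\|u-x_0\|\ge t_0\qquad(u\in\Omega).\tag{3.4}$$
If $\varepsilon=0$, take $x_0=\bar x$. By (3.1), $d_0\in D$.

Fix $\eta>0$. For $s>0$ define
$$F(u)=f(u)-f(x_0)-d_0+(\kappa\|u-x_0\|+s)k^0,\qquad\varphi(y)=\operatorname{dist}(y,-D).$$
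The map $F$ satisfies the same continuity assumption as $f$. By (3.1) and (3.4), $F(u)\notin-D$ for all $u\in\Omega$. On the other hand, $\varphi(F(x_0))\le s\|k^0\|$. Theorem 1.1 gives a minimizer $x_1$ on $\Omega$ of
$$\Phi=\varphi\circ F+\tfrac\eta2\|\cdot-x_1\|$$
with $\|x_1-x_0\|\le2s\|k^0\|/\eta$ and $0<a:=\varphi(F(x_1))\le s\|k^0\|$. Fix $s$ so small that $x_1$ lies in the relatively open set
$$U=\{u\in\Omega:\|u-x_0\|<\eta,\ \|F(u)+d_0\|+\varphi(F(u))<\eta,\ \varphi(F(u))>a/2\}.$$

*Step 2: normals.* Let $x\in U$. Since $Y$ is reflexive and $D$ is weakly closed, some $d\in D$ satisfies $\|F(x)+d\|=\varphi(F(x))$. Then (a) holds. Put $v_0=J(F(x)+d)$. As $d$ minimizes $\|F(x)+\cdot\|$ on $D$, we have $-v_0\in\widehat N(d;D)$, and hence $v_0\in D_\infty^+$.

Write $\Delta=F(u)-F(x)$. By (1.2), with $p=2$ in case (A1),
$$\varphi(F(u))-\varphi(F(x))\le v_0(\Delta)+c_1\|\Delta\|^p,\qquad c_1=c(a/2)^{1-p}.\tag{3.5}$$
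The constant $c_1$ does not depend on $x\in U$. We shall choose $x\in U$ and $v$ so that (b) holds and
$$v(\Delta)\ge-\eta\|u-x\|\quad\text{for all }u\in\Omega\text{ near }x.\tag{3.6}$$
This implies (c), because $v(k^0)\ge0$ gives
$$v(\Delta)\le v(f(u)-f(x))+\kappa v(k^0)\|u-x\|.$$

*Step 3: case (A2).* Take $x=x_1$ and $v=v_0$. Here $\|\Delta\|^p=o(\|u-x\|)$, so (3.6) follows from (3.5) and the minimality of $x_1$.

*Step 4: case (A1).* The closed convex cone $D_\infty\subset\mathbb R^m$ is pointed, so $D_\infty^+$ contains a basis $w_1,\dots,w_m$ of $Y^*$ consisting of unit vectors. Choose $M>0$ such that
$$M\sum_iw_i(y)^2\ge c_1\|y\|^2\qquad(y\in Y),$$
and put $h_i=-w_i\circ F$.

Apply Lemma 3.3 to $\Phi$ and $h_1$, with parameters $M$ and $\eta/(2m)$. Apply it again to the resulting function and $h_2$, and continue through $h_m$. At each stage choose the neighborhood inside $U$, and so small that the inequalities $0<q_i'\circ h_i<\eta/(2m)$ from earlier stages hold throughout it.

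At the final point $x\in U$, the numbers $b_i=q_i'(h_i(x))$ lie in $(0,\eta/(2m))$. The norm terms, including the one in $\Phi$, have total coefficient $\eta$. Therefore, for $u\in\Omega$ near $x$,
$$\varphi(F(u))-\varphi(F(x))\ge\sum_{i=1}^m\big(-b_iw_i(\Delta)+Mw_i(\Delta)^2\big)-\eta\|u-x\|.$$
Take $d$ and $v_0$ from Step 2 at this point $x$, and set $v=v_0+\sum_ib_iw_i$. Then (b) holds. Combining the last inequality with (3.5) and the choice of $M$ gives (3.6). ∎

In [14, Theorem 3.7], $D$ is a closed convex cone with $k^0\in\operatorname{int}D$. In that setting the multiplier can be normalized at $k^0$. Below, $\partial_\eta$ denotes the $\eta$-subdifferential of convex analysis.

**Corollary 3.5.** *Assume (A), (B) and $\varepsilon>0$. Let $\bar x$ be $\varepsilon k^0$-minimal, and let $D$ be a convex cone with $k^0\in\operatorname{int}D$. For every $\eta>0$ there are $x_\varepsilon\in\Omega$ and $v^*\in D^+$ such that*
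$$\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon+\eta,\qquad v^*(k^0)=1,\qquad v^*\in\partial_\eta\theta(f(x_\varepsilon)),$$
*and*
$$x_\varepsilon\text{ locally minimizes }v^*\circ f+\sqrt\varepsilon\,\|\cdot-x_\varepsilon\|\text{ on }\Omega.\tag{3.7}$$
*In particular, every subdifferential with property (S) satisfies*
$$0\in\partial(v^*\circ f+I_\Omega)(x_\varepsilon)+\sqrt\varepsilon B_{X^*}.\tag{3.8}$$

*Proof.* Choose $r>0$ with $k^0+rB_Y\subset D$. Then $w(k^0)\ge r\|w\|$ for $w\in D^+$. By (3.1) and the bipolar theorem,
$$\theta(y)=\max\{w(y-\bar y):w\in D^+,\ w(k^0)=1\},\tag{3.9}$$
so $\theta$ is continuous.

Apply Theorem 3.4 with $\lambda=\sqrt\varepsilon+\eta/2$ and with $\eta'\downarrow0$ in place of $\eta$. Here $D_\infty=D$, and the functionals $v^*=v/v(k^0)$ are bounded. The coefficient in (c), divided by $v(k^0)$, tends to $\varepsilon/\lambda<\sqrt\varepsilon$.

Since $D$ is a cone, $v_0(d)=0$. Thus $v^*(d_0)\to0$, and both $v^*(f(x)-\bar y)$ and $\theta(f(x))$ tend to $t_0$. By (3.9), $v^*\in\partial_\eta\theta(f(x))$ for small $\eta'$. Take $x_\varepsilon=x$ for a sufficiently small $\eta'$. ∎

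**Remark 3.6.** Inclusion (3.8) gives (1.1) whenever the sum rule for $v^*\circ f+I_\Omega$ applies, for example at interior points of $\Omega$. This sum rule is assumed in [14] as (H4).

Suppose that $X$ is Asplund, $Y=\mathbb R^m$ and $f$ is locally Lipschitz on $X$. Take $\lambda=\sqrt\varepsilon$ in the preceding proof and let $\eta'\to0$. A subsequence of the multipliers converges to some $v^*\in\partial\theta(f(x_0))$. The fuzzy sum rule and weak* sequential compactness [12] then give (1.1) at $x_0$ for the limiting subdifferential. So the exact conclusion of [14] is recovered in this case.

**Remark 3.7.** For Hölder objectives the normal cone cannot always be split off. If $\Omega=\{0\}\subset\mathbb R$ and $f(x)=-\sqrt{|x|}$, the limiting subdifferential $\partial f(0)$ is empty.

Nor can $\partial_\eta\theta$ be replaced by $\partial\theta$. Take $C\equiv\mathbb R^2_+$, $k^0=(1,1)$, $\Omega=[-1/16,1/16]$ and
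$$f(x)=(-x+h(x),-x-h(x)),\qquad h(x)=\operatorname{sgn}(x)\sqrt{|x|}.$$
The point $\bar x=0$ is minimal, and the normalized scalarizations are $-x+ah(x)$ with $|a|\le1$. At $0$ their limiting subdifferential is empty or equals $\{-1\}$. At $x\ne0$, exact complementarity forces $a=\operatorname{sgn}x$, and the derivative then has the sign of $x$ and absolute value at least $1$. Hence (3.8) is incompatible with exact complementarity for $\varepsilon<1$.

## 4. Optimality conditions for $\varepsilon k^0$-minimizers and $\varepsilon k^0$-nondominated solutions

The next result is the counterpart of [14, Theorem 4.8 and Corollary 3.9].

**Theorem 4.1.** *Assume (A) and (B), and suppose that one of the following holds:*

(a) *$\bar x$ is an $\varepsilon k^0$-minimizer, and $D=C(f(u'))$ for an arbitrarily chosen $u'\in\Omega$;*

(b) *$\bar x$ is $\varepsilon k^0$-nondominated, and $D=\bigcap_{u\in\Omega}C(f(u))$.*

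*Then the conclusion of Theorem 3.4 holds for this set $D$ and the corresponding $\theta$. So does that of Corollary 3.5, provided $\varepsilon>0$ and $D$ is a convex cone with $k^0\in\operatorname{int}D$.*

*Proof.* In both cases the constant map $y\mapsto D$ satisfies (B). By Definition 2.1, $\bar x$ is $\varepsilon k^0$-minimal with respect to this map. ∎

## 5. Sharpness of the continuity assumptions

For $g:\Omega\to\mathbb R$, define the slope
$$|\nabla g|(x)=\limsup_{\Omega\ni u\to x}\frac{(g(x)-g(u))^+}{\|u-x\|}.$$
Condition (3.7) implies $|\nabla(v^*\circ f)|(x_\varepsilon)\le\sqrt\varepsilon$.

In each example below, $C$ is a fixed closed convex pointed cone with $k^0\in\operatorname{int}C$, and $\bar x=0$ is minimal, hence $\varepsilon k^0$-minimal for all $\varepsilon\ge0$. We give a positive lower bound near $0$ for the slopes of all normalized scalarizations. The conclusions of Theorem 3.4 and Corollary 3.5 therefore fail for suitably small parameters.

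The first example shows that $o(\Lambda)$ cannot be replaced by $O(\Lambda)$ in (A1). Its weighted sum of exponentials is modelled on the mixture method for the law of the iterated logarithm [13].

**Example 5.1.** Let $X=c_0$, $C=\mathbb R_+^2$ and $k^0=(1,1)$. For $k\ge1$ put $\ell_k=2^{-k}$ and $N_k=3+2\log k$. Let $\Omega$ consist of the sequences
$$x_k=\ell_kh-\ell_k^2\xi_k,\qquad |h|\le\tfrac12,\quad|\xi_k|\le N_k.$$
This set is compact and convex. The parameters $h=\lim_kx_k/\ell_k$ and $\xi_k$ are determined by $x$. Define
$$\Phi=\sum_kk^{-2}\ell_k^2(\cosh\xi_k-1),\qquad g=\Phi-4h^2,\qquad f=(g+4h,\ g-4h).$$
Since $\max\{f_1,f_2\}=\Phi+4(|h|-h^2)$ is positive on $\Omega\setminus\{0\}$, the origin is minimal.

*Modulus.* For two points of $\Omega$ at distance $t$, and for every $k$,
$$|\Delta h|\le t/\ell_k+2N_k\ell_k.$$
For small $t$, take the least $k$ with $\ell_k^2\le t/\log\log(1/t)$. Then $N_k=O(\log\log(1/t))$, so $|\Delta h|=O(\Lambda(t))$. Furthermore, $k^{-2}\sinh N_k\le e^3$ and
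$$\ell_k^2|\Delta\xi_k|\le\ell_k|\Delta h|+\min\{t,2N_k\ell_k^2\}\le\ell_k\big(|\Delta h|+\sqrt{2N_kt}\big).$$
Summation gives $|\Delta\Phi|=O(\Lambda(t))$. Thus $f$ has modulus $O(\Lambda)$.

*Slopes.* Each normalized scalarization has the form $G=g+ah$. We show that $|\nabla G|(x)\ge1$ whenever $|h(x)|<1/2$.

Suppose first that $\sum_kk^{-2}|\sinh\xi_k|>1$. Choose finitely many indices with $\xi_k\ne0$ whose terms sum to more than $1$. Keep $h$ fixed and move each of these $\xi_k$ towards $0$ by $\tau/\ell_k^2$. For small $\tau>0$, the point stays in $\Omega$ and moves a distance $\tau$, while $G$ decreases by more than $\tau$.

Otherwise $\sum_kk^{-2}\cosh\xi_k\le1+\pi^2/6<3$. In particular, $|\xi_k|\le\log(6k^2)\le N_k-1$. For large $n$, define $x^\pm\in\Omega$ by replacing $h$ with $h\pm\ell_n$, and $\xi_k$ with $\xi_k\pm\ell_n/\ell_k$ for $k\le n$. The first $n$ coordinates do not change, and $\|x^\pm-x\|=\ell_n^2/2$. Since $\cosh s-1\le s^2$ for $|s|\le1$,
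$$\frac{G(x^+)+G(x^-)}2-G(x)=\sum_{k\le n}k^{-2}\ell_k^2\cosh\xi_k\Big(\cosh\frac{\ell_n}{\ell_k}-1\Big)-4\ell_n^2\le-\ell_n^2.$$
Letting $n\to\infty$ gives $|\nabla G|(x)\ge2$.

The second example shows that for every Hölder exponent $\alpha<1/2$, even (3.8) can fail for the limiting subdifferential with $X=Y=\mathbb R^2$. Its nested centers are suggested by the play operators of hysteresis theory [5].

**Example 5.2.** Let $C=\mathbb R^2_+$ and $k^0=(1,1)$. Choose an integer $n\ge5$ with $\beta:=\log n/\log(2n^2)\ge\alpha$. For $k\ge0$ put
$$\ell_k=n^{-k},\qquad t_k=2^{-k}\ell_k^2,\qquad\nu_k=t_k/\ell_k.$$
Thus $\ell_k=t_k^\beta$. To a sequence of integers $e_k\in[-2n,2n]$, $k\ge1$, associate
$$r=\sum_ke_kt_k,\qquad c_0=0,\qquad c_k=\sum_{j\le k}e_j\ell_j.$$
If two sequences first differ at index $k$, then
$$t_k/2\le|r-r'|\le8nt_k.\tag{5.1}$$
Hence the numbers $r$ form a compact set $E$, and the digits are continuous functions of $r\in E$. The intervals $I_k=[c_k-4\ell_k,c_k+4\ell_k]$ decrease.

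*Construction.* Let $\pi_k$ be the projection of $\mathbb R$ onto $[-4\ell_k,4\ell_k]$. For $r\in E$ define
$$P_r(h)=-h^2+\sum_{k\ge1}2^{-k}\big(\pi_k(h-c_k)\big)^2,\qquad Q_r(h)=h-\sum_{k\ge1}(\nu_{k-1}-\nu_k)\,\pi_k(h-c_k).$$
The function $Q_r$ is a Lipschitz increasing bijection of $\mathbb R$. Its derivative is $1$ outside $I_1$ and $\nu_k$ almost everywhere on $I_k\setminus I_{k+1}$. This and (5.1) give
$$|h-h'|\ge9\ell_k\ \Longrightarrow\ |Q_r(h)-Q_r(h')|\ge t_k\quad(k\ge1),\qquad\|Q_r-Q_{r'}\|_\infty\le64n|r-r'|.\tag{5.2}$$
Extend $r\mapsto Q_r$ affinely across the bounded gaps of $E$, and constantly on the two unbounded ones. Each $Q_r$ is still an increasing bijection, and (5.2) persists. Therefore $h(s,r):=Q_r^{-1}(s)$ is locally $\beta$-Hölder on $\mathbb R^2$.

Put $\delta=1/(16n)$ and
$$G(h,r)=\min_{r'\in E}\big(P_{r'}(h)+\delta|r-r'|\big),\qquad g(s,r)=G(h(s,r),r),\qquad f=(g+h,\ g-h).$$
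Since $G$ is locally Lipschitz, $f$ is locally $\beta$-Hölder. Also $h(0,0)=g(0,0)=0$ and $g\ge-h^2$. Let $\Omega$ be a closed disc centered at $0$ on which $|h|<1$. On $\Omega$, the inequality $f\le0$ forces $h=g=0$, so the origin is minimal.

*Slopes.* Consider $g+ah$ at $(s,r)\in\operatorname{int}\Omega$, and let $r'$ attain the minimum defining $G(h,r)$.

If $r'\ne r$, move $r$ towards $r'$ along the curve $s=Q_r(h)$, with $h$ fixed. By (5.2), the slope of $g+ah$ is at least $\delta_1:=\delta/(1+64n)$.

If $r'=r$, we claim that $|h-c_k|\le\ell_k$ for all $k$. This holds for $k=0$. Suppose it first fails at $k\ge1$. For each $j\ge k$, replace $c_j$ by a point of $\ell_j\mathbb Z$ nearest to $h$. Consecutive centers then differ by at most $\ell_{j-1}+\ell_j/2\le2n\ell_j$, so they define some $r''\in E$. No term of the sum in $P_r(h)$ increases, and its $k$th term decreases by at least $3t_k/4$. But $\delta|r-r''|\le t_k/2$ by (5.1). This contradicts the choice of $r'$ and proves the claim.

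It follows that $h\pm3\ell_k\in I_k$ for every $k\ge1$. Hence $|Q_r(h\pm3\ell_k)-s|\le3t_k$, and
$$\frac{P_r(h+3\ell_k)+P_r(h-3\ell_k)}2-P_r(h)\le-9t_k+16\sum_{j>k}t_j\le-8t_k.$$
Since $G(\cdot,r)\le P_r$ with equality at $h$, the slope of $g+ah$ is at least $8/3$.

The norm of a Fréchet subgradient is at least the slope. Thus all Fréchet subgradients of $g+ah$ on $\operatorname{int}\Omega$ have norm at least $\delta_1$, and so do all limiting subgradients.

The last example shows that $o(t^{1/p})$ cannot be replaced by $O(t^{1/p})$ in (A2), even for the Clarke subdifferential. For $p=2$ it also shows that (A1) does not extend to all Hilbert spaces $Y$.

**Example 5.3.** Let $1<p\le2$ and let $\Gamma$ be uncountable. Take
$$X=\ell^1(\Gamma),\quad Y=\mathbb R\oplus_p\ell^p(\Gamma),\quad C=\{(t,y):t\ge\|y\|\},\quad k^0=(1,0),\quad\Omega=\tfrac12B_X.$$
Using a variant of the Mazur map, define
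$$f(x)=\Big(-\sum_\gamma x_\gamma,\ \big(|x_\gamma|^{1/p}\big)_\gamma\Big).$$
This map is $1/p$-Hölder on $\Omega$. Since $\theta(f(x))\ge\|x\|^{1/p}-\|x\|>0$ on $\Omega\setminus\{0\}$, the origin is minimal.

A normalized multiplier has the form $v^*=(1,a)$, where $a\in\ell^{p/(p-1)}(\Gamma)$ has countable support. Let $e_\gamma$ be the unit vector at an index outside this support. Then
$$v^*(f(x+te_\gamma))=v^*(f(x))-t.$$
Hence on $\operatorname{int}\Omega$ the slope of $v^*\circ f$ is at least $1$, and every Clarke subgradient has norm at least $1$.

Example 5.1 uses an infinite-dimensional space $X$ and concerns (3.7). For $X=\mathbb R^n$ with $n\ge2$, and for (3.8) with the limiting subdifferential, we have determined the critical Hölder exponent but not the exact logarithmic correction.
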